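\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp augmented Lagrangian methods with nearly minimal penalty parameters: duality for stationary points and optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp augmented Lagrangians with nearly minimal penalty parameters}
\institute{}
\maketitle

\begin{abstract}
A good multiplier can lower the exact penalty parameter of the sharp augmented Lagrangian by an arbitrarily large factor. The classical modified subgradient methods gain at most a factor of two, and they require global minimizers. This paper removes both limitations. We show that local minimizers and inexact stationary points also give rise to a convex dual problem. We then present two algorithms that terminate finitely and never exceed the optimal penalty parameter of this problem by more than a prescribed margin, without knowing it in advance. Together they use the least possible number of subproblems, up to an absolute constant, for every number of constraints and all small margins. The matching lower bound holds for randomized methods as well. For constraints with values in a Banach space, such methods exist if and only if the space is Asplund, and their number of subproblems can be bounded if and only if it is superreflexive.
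\end{abstract}

\section{Introduction}
Consider the nonlinear programming problem
\begin{equation}\label{eq:nlp}
\begin{array}{cl}
\textrm{minimize} & f(x)\\[1mm]
\textrm{subject to} & h(x)=0,\quad x\in X,
\end{array}
\end{equation}
where $f:\R^n\to\R$ and $h:\R^n\to\R^m$ are continuously differentiable, $X$ is closed, and the optimal value $f^*$ is finite. The set $X$ may be all of $\R^n$, or it may describe slack variables and integrality conditions. With $L(x,\lambda)=f(x)+\ip{\lambda}{h(x)}$, the sharp augmented Lagrangian and its dual function are
\[
\bar L_1(x;\lambda,r)=L(x,\lambda)+r\|h(x)\|,\qquad q(\lambda,r)=\inf_{x\in X}\bar L_1(x;\lambda,r).
\]

A finite penalty parameter $r$ closes the duality gap under weak conditions \cite[Section 11.K]{RW}, even for mixed--integer problems \cite{FAS,GAD}. Let $\rho(\lambda)$ be the least $r\ge0$ such that $q(\lambda,r)=f^*$; see \cite{ISA} for a recent description of this threshold. If $\rho$ is finite at one multiplier, it is finite at all of them. Hence the multiplier is not needed for exactness. What it can do is lower the penalty parameter from $\rho(0)$, the threshold of the pure exact penalty function, towards
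\[
r^*=\inf_{\lambda}\rho(\lambda).
\]
The gain can be large. For a convex problem with a Lagrange multiplier, $r^*=0$. If $h$ takes integer values on $X$, then $r^*$ is at most the ordinary Lagrangian duality gap. The gain also matters, since the curvature that a smoothed penalty term adds to a subproblem is proportional to $r$.

The standard way to maximize $q$ is the modified subgradient algorithm \cite{Gasimov,BGIK,BIM10}, which has also been studied in infinite dimensions \cite{BIM13}. Its updates satisfy
\begin{equation}\label{eq:cone}
\|\lambda^{k+1}-\lambda^k\|\le r_{k+1}-r_k .
\end{equation}
This inequality makes the dual values nondecreasing. As we shall see, it also forces the final penalty parameter to be at least $\rho(\lambda^0)/2$, however small $r^*$ is. A second drawback is that every subproblem must be solved globally.

Romero, Fern\'andez and Torres \cite{RFT} addressed the second drawback. Their exact algorithm doubles $r_k$ at each iteration, satisfies \eqref{eq:cone}, and terminates finitely. Their inexact algorithms only compute stationary points of a smoothing of $\bar L_1$, but they no longer have a dual interpretation. The penalty parameters are shown to be bounded if the iterates converge to a point satisfying linear independence and second--order sufficiency, with no estimate of the bound. Later studies of sharp and safeguarded methods treat convergence and bounded multipliers under constraint qualifications \cite{BFHMP,KK}. The closest result that we know on termination with a small penalty parameter concerns convex problems. There the multiplier step of \cite{RFT} with a constant $r$ is a ball--proximal step on the ordinary dual, and that method terminates finitely \cite{GLRR}.

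In this work, we determine what it costs to stay close to $r^*$ without convexity and without knowing $r^*$. We first show that a convex function $\rho$ can be attached to local minimizers and to inexact stationary points as well. We then fix $r_0>0$ and two margins $\kappa,\eta\in(0,1/16]$, and we ask that no penalty parameter exceed
\begin{equation}\label{eq:rbar}
\bar r=\inf\bigl\{(1+\kappa)r+\eta\|\lambda\| \;:\; r\ge\rho(\lambda),\ r\ge r_0\bigr\}.
\end{equation}
Note that $\bar r\to\max\{r_0,r^*\}$ as $\kappa,\eta\to0$. Our main result, Theorem~\ref{thm:main}, states that on problems with $\bar r\le Mr_0$, $M\ge2$, the optimal number of subproblems under this requirement is
\begin{equation}\label{eq:rate}
\Theta\left(\min\left\{m,\frac1{\eta^2}\right\}\frac{\log M}{\kappa}+m\log\left(1+\frac1{m\eta^2}\right)\right),
\end{equation}
with absolute constants. Finally, we characterize the Banach spaces in which the requirement is compatible with finite termination.

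Several of our tools are borrowed. Finite termination of normalized steps in the presence of a margin is the principle behind the perceptron \cite{Novikoff}. Our second algorithm draws on the center of gravity method \cite{NY} and on level methods \cite{LNN}; for bundle methods on augmented Lagrangian duals see \cite{COS}. Its potential is the Wills functional \cite{Hadwiger}, and volumes of enlarged sets serve a similar purpose in \cite{LPS}. The lower bounds follow the tradition of \cite{NY}. The Banach space results use Szlenk's derivation \cite{Szlenk}, and they are related to the games of \cite{DM} and to the role of uniform convexity in online learning \cite{SST}.

Section~\ref{sec:dual} constructs the dual problem. Section~\ref{sec:methods} presents the two algorithms and their smoothed versions. Section~\ref{sec:lower} proves that they are optimal, Section~\ref{sec:norms} deals with other norms, and Section~\ref{sec:conclusions} contains the conclusions.

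We end with some notation. Until Section~\ref{sec:norms}, $\|\cdot\|$ is the Euclidean norm. We write $e_1,e_2,\dots$ for coordinate vectors and $u(x)=h(x)/\|h(x)\|$ when $h(x)\ne0$. The initial multiplier estimate is $0$; any other $\lambda^0$ is handled by replacing $f$ with $L(\cdot,\lambda^0)$.

\section{A dual problem for stationary points}\label{sec:dual}
Fix tolerances $\varepsilon,\delta\ge0$ and one of the following meanings for the statement that $x\in X$ is \emph{admissible} for $(\lambda,r)\in\R^m\times[0,\infty)$.
\begin{enumerate}[label=(\textit{S\arabic*}),leftmargin=*]
\item $x$ is a global minimizer of $\bar L_1(\cdot;\lambda,r)$ on $X$.
\item $x$ is a local minimizer of $\bar L_1(\cdot;\lambda,r)$ on $X$.
\item The directional derivative of $\bar L_1(\cdot;\lambda,r)$ at $x$ is at least $-\varepsilon\|v\|$ in every direction $v$ tangent to $X$ at $x$.
\end{enumerate}
In (\textit{S2}) and (\textit{S3}) we may also require $x\in\Omega$, where $\Omega$ is a fixed set known to contain the outputs of the solver. As in \cite{RFT}, we assume that admissible points exist when $r>0$. The \emph{exact case} is (\textit{S1}) with $\delta=0$.

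At iteration $k$, a \emph{method} chooses $(\lambda^k,r_k)$ using only the previous answers. The solver answers with any admissible point $x^{k+1}$ and the values $f(x^{k+1})$ and $h(x^{k+1})$. The method stops when $\|h(x^{k+1})\|\le\delta$.

\begin{definition}
A pair $(\lambda,r)\in\R^m\times[0,\infty)$ is \emph{safe} if, whenever $r'>r+\|\lambda'-\lambda\|$, every admissible point $x$ for $(\lambda',r')$ satisfies $\|h(x)\|\le\delta$. The set of safe pairs is denoted by $D$.
\end{definition}

In other words, the solver must succeed for every pair that penalizes all violations more heavily than $(\lambda,r)$ does. The next theorem shows that $D$ is convex, even in cases (\textit{S2}) and (\textit{S3}), where the solver does not evaluate $q$.

\begin{theorem}\label{thm:dual}
Let $\rho(\lambda)$ be the supremum of $0$ and of the numbers $r'-\ip{u(x)}{\lambda-\lambda'}$, taken over all pairs $(\lambda',r')$ and all their admissible points $x$ with $\|h(x)\|>\delta$.
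\begin{enumerate}[label=(\alph*)]
\item $D=\{(\lambda,r):r\ge\rho(\lambda)\}$. If $D\neq\emptyset$, then $\rho$ is convex and $1$--Lipschitz.
\item In the exact case, $D=\{(\lambda,r):r\ge0,\ q(\lambda,r)=f^*\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $x$ be admissible for $(\lambda',r')$ with $\|h(x)\|>\delta$, and put $u=u(x)$. For $t\ge0$,
\[
\bar L_1(y;\lambda'-tu,r'+t)=\bar L_1(y;\lambda',r')+t\bigl(\|h(y)\|-\ip{u}{h(y)}\bigr).
\]
The last term is nonnegative, and it vanishes at $y=x$ together with its gradient. Hence $x$ is admissible for $(\lambda'-tu,r'+t)$, in each of the three senses. If $(\lambda,r)$ is safe, it follows that
\[
r'+t\le r+\|\lambda-\lambda'+tu\|\qquad\text{for all }t\ge0 .
\]
Subtracting $t$ and letting $t\to\infty$ gives $r'\le r+\ip{u}{\lambda-\lambda'}$. Thus $r\ge\rho(\lambda)$.

Conversely, let $r\ge\rho(\lambda)$. If $(\lambda',r')$ has an admissible point with $\|h(x)\|>\delta$, then $r'\le r+\ip{u(x)}{\lambda-\lambda'}\le r+\|\lambda-\lambda'\|$. So $(\lambda,r)$ is safe. Finally, $\rho$ is a supremum of $1$--Lipschitz affine functions.

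(b) Suppose that $q(\lambda,r)=f^*$ and $r'>r+\|\lambda'-\lambda\|$. If $x\in X$ and $h(x)\ne0$, then
\[
\bar L_1(x;\lambda',r')>\bar L_1(x;\lambda,r)\ge f^*\ge q(\lambda',r'),
\]
so $x$ is not admissible for $(\lambda',r')$. Conversely, let $(\lambda,r)$ be safe. For $r'>r$, the minimizers for $(\lambda,r')$ are feasible, and so $\bar L_1(\cdot;\lambda,r')\ge f^*$ on $X$. Letting $r'\searrow r$ gives $q(\lambda,r)=f^*$.
\qed
\end{proof}

From now on $r^*$ and $\bar r$ refer to this function $\rho$, which agrees with that of the Introduction in the exact case. Our dual problem is the minimization of $\rho$. If a method does not stop at iteration $k$, then $u^k=u(x^{k+1})$ satisfies
\begin{equation}\label{eq:cut}
\ip{u^k}{\lambda-\lambda^k}\ge r_k-r\qquad\text{for all }(\lambda,r)\in D .
\end{equation}
This is the only property of the solver that our algorithms use.

The following proposition explains why the classical updates cannot approach $r^*$.

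\begin{proposition}\label{prop:two}
In the exact case, suppose that a method stops at iteration $k$. Then $x^{k+1}$ solves \eqref{eq:nlp} and $(\lambda^k,r_k)\in D$. If, in addition, $\lambda^0=0$ and the updates satisfy \eqref{eq:cone}, then $r_k\ge\rho(0)/2$.
\end{proposition}
\begin{proof}
Since $x^{k+1}$ is feasible, $f^*\le f(x^{k+1})=q(\lambda^k,r_k)\le f^*$. Under \eqref{eq:cone} we have $\|\lambda^k\|\le r_k$, and therefore $\rho(0)\le\rho(\lambda^k)+\|\lambda^k\|\le2r_k$.
\qed
\end{proof}

\begin{example}\label{ex:shift}
Let $X=\R^m$, $f(x)=\frac12\|x\|^2-\ip{a}{x}$ and $h(x)=x$. In the exact case $\rho(\lambda)=\|\lambda-a\|$. Thus $r^*=0$, while the classical methods end with $r_k\ge\|a\|/2$.
\end{example}

\section{Methods with small penalty parameters}\label{sec:methods}
Fix $r_0>0$ and $\kappa,\eta\in(0,1/16]$. We call a method \emph{economical} if, on every problem and for all admissible answers, every penalty parameter that it uses is at most the number $\bar r$ in \eqref{eq:rbar}. Observe that $\bar r<\infty$ if and only if $D\ne\emptyset$. We present two economical methods. Neither needs any information about $D$.

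\subsection{Shrinking the multiplier}
Algorithm~\ref{alg:shrink} differs from a modified subgradient algorithm in two respects. The penalty parameter grows by only a small fraction of the multiplier step, and the multiplier is pulled slightly towards the origin. The dual values need not increase.

\begin{algorithm}[ht]
\caption{Sharp Lagrangian with shrinking multipliers}\label{alg:shrink}
\textbf{Step 0:} \textit{Initialization}

Set $\alpha=\kappa/(1+\kappa)$, $\beta=\eta/3$, $\lambda^0=0$ and $k:=0$.

\medskip
\textbf{Step 1:} \textit{Solving the subproblem}

Find $x^{k+1}$ admissible for $(\lambda^k,r_k)$. If $\|h(x^{k+1})\|\le\delta$, STOP.

\medskip
\textbf{Step 2:} \textit{Updating dual variables}

With $\tau_k=\alpha r_k$ and $z^k=\lambda^k+\tau_ku^k$, set
\[
\lambda^{k+1}=\left(1-\frac{\beta\tau_k}{\max\{\|z^k\|,\beta\tau_k\}}\right)z^k,\qquad r_{k+1}=r_k+\frac{\beta^2}{4}\tau_k .
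\]
Set $k:=k+1$ and go to Step 1.
\end{algorithm}

The next theorem gives a bound that does not depend on the number of constraints.

\begin{theorem}\label{thm:shrink}
Algorithm~\ref{alg:shrink} is economical. If $D\ne\emptyset$, it stops after at most $1+40\kappa^{-1}\eta^{-2}\log(\bar r/r_0)$ subproblems.
\end{theorem}
\begin{proof}
Take $(\lambda,r)\in D$ with $r\ge r_0$, and define
\[
d_k=\|\lambda^k-\lambda\|,\qquad G_k=r+2\beta\|\lambda\|-(1-\alpha)r_k .
\]
We claim that every generated pair satisfies
\begin{equation}\label{eq:inv}
d_k\le 2G_k/\beta .
\end{equation}
This holds for $k=0$, since $d_0=\|\lambda\|$ and $G_0\ge2\beta\|\lambda\|$. Suppose that it holds for $k$ and that the algorithm does not stop. By \eqref{eq:cut},
\[
\|z^k-\lambda\|^2\le d_k^2-2\tau_k(r_k-r)+\tau_k^2 .
\]
The vector $z^k-\lambda^{k+1}$ is a subgradient of $\beta\tau_k\|\cdot\|$ at $\lambda^{k+1}$. Hence
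\[
\|z^k-\lambda\|^2\ge d_{k+1}^2+2\beta\tau_k\bigl(\|\lambda^{k+1}\|-\|\lambda\|\bigr)\ge d_{k+1}^2+2\beta\tau_k\bigl(d_{k+1}-2\|\lambda\|\bigr).
\]
We combine these inequalities, add $\beta^2\tau_k^2\le\tau_k^2$, and use \eqref{eq:inv} to obtain
\[
(d_{k+1}+\beta\tau_k)^2\le d_k^2+2\tau_kG_k\le\left(\frac{2G_k}{\beta}+\frac{\beta\tau_k}{2}\right)^2 .
\]
Therefore $d_{k+1}\le\frac2\beta\bigl(G_k-\frac{\beta^2}{4}\tau_k\bigr)\le\frac2\beta G_{k+1}$, which proves the claim.

In particular $G_k\ge0$, so that
\[
r_k\le(1+\kappa)(r+2\beta\|\lambda\|)\le(1+\kappa)r+\eta\|\lambda\| .
\]
Taking the infimum gives $r_k\le\bar r$. The count follows from $r_k=r_0(1+\alpha\beta^2/4)^k$ and $\log(1+\alpha\beta^2/4)\ge\kappa\eta^2/40$.
\qed
\end{proof}

\subsection{Centering the multiplier}
When $m<\eta^{-2}$, it pays to remember the inequalities \eqref{eq:cut}. For a nonempty compact convex set $V\subset\R^m$ and $\sigma>0$, define
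\[
W(V,\sigma)=(2\pi\sigma^2)^{-m/2}\int_{\R^m}\exp\left(-\frac{\dist(y,V)^2}{2\sigma^2}\right)dy .
\]
Let $c(V,\sigma)$ be the mean of the probability density proportional to the integrand. This density is log--concave. We shall use Gr\"unbaum's inequality in the form of \cite[Lemma 5.12]{LV}: under a log--concave density, every closed half--space containing the mean has probability at least $1/e$.

\begin{lemma}\label{lem:wills}
Let $V$ and $V'$ be nonempty compact convex sets.
\begin{enumerate}[label=(\alph*)]
\item $W(V,\sigma)\ge1$. If $V$ is the ball of radius $R$ centered at $0$, then $W(V,\sigma)\le e^{m/2}\bigl(1+R^2/(m\sigma^2)\bigr)^{m/2}$.
\item If $V'\subset a+3(V-a)$ for some $a$, and $\sigma\le\sigma'\le3\sigma$, then $W(V',\sigma')\le3^mW(V,\sigma)$.
\item If $V'\subset V$, $\|u\|=1$, and $\ip{u}{z-c(V,\sigma)}\ge4\sigma$ for all $z\in V'$, then $W(V',\sigma)\le0.9\,W(V,\sigma)$.
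\end{enumerate}
\end{lemma}
\begin{proof}
(a) The functional is increasing in $V$ and equals $1$ at a singleton. For the ball, the Cauchy--Schwarz inequality gives
\[
\|y\|^2\le(\dist(y,V)+R)^2\le\left(\frac{\dist(y,V)^2}{\sigma^2}+m\right)\left(\sigma^2+\frac{R^2}{m}\right).
\]
So the integrand is at most $e^{m/2}\exp\bigl(-\|y\|^2/(2\sigma^2+2R^2/m)\bigr)$, and we integrate.

(b) The integral for $(V',\sigma')$ is at most the one for $(a+3(V-a),3\sigma)$, which is $3^m$ times the one for $(V,\sigma)$. The factor in front of the integral does not increase.

(c) Let $P$ be the projection onto $V$, let $U(y)=\dist(y,V)^2/(2\sigma^2)$, and let $y$ be random with density proportional to $e^{-U}$. The gradient $\nabla U(y)=(y-Py)/\sigma^2$ is $\sigma^{-2}$--Lipschitz. Integration by parts in the direction $u$ gives $\mathbb E(\partial_uU)^2=\mathbb E\,\partial_u^2U\le\sigma^{-2}$, that is, $\mathbb E\ip{u}{y-Py}^2\le\sigma^2$. By the inequalities of Gr\"unbaum and Chebyshev, the event
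\[
\ip{u}{y-c(V,\sigma)}\le0,\qquad|\ip{u}{y-Py}|\le2\sigma
\]
has probability at least $1/e-1/4$. On this event $\ip{u}{z-Py}\ge2\sigma$ for all $z\in V'$, and so
\[
\|y-z\|^2\ge\|y-Py\|^2+\|Py-z\|^2\ge\dist(y,V)^2+4\sigma^2 .
\]
Off this event we still have $\dist(y,V')\ge\dist(y,V)$. Consequently,
\[
\frac{W(V',\sigma)}{W(V,\sigma)}\le1-\left(\frac1e-\frac14\right)(1-e^{-2})<0.9 .
\]
\qed
\end{proof}

Algorithm~\ref{alg:center} keeps a convex model $\psi_k$. It increases the penalty parameter only when the model proves that the increase is allowed. The inequality that completes such a proof is then discarded, so that the next level set cannot be much larger than the current one.

\begin{algorithm}[ht]
\caption{Sharp Lagrangian with centered multipliers}\label{alg:center}
\textbf{Step 0:} \textit{Initialization}

Set $\gamma=(1+\kappa)^{1/3}$, $\psi_0(\lambda)=\eta\|\lambda\|/2$ and $k:=0$.

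\medskip
\textbf{Step 1:} \textit{Choosing the multiplier}

Set $V_k=\{\lambda:\psi_k(\lambda)\le r_k/\gamma\}$, $\sigma_k=(1-1/\gamma)r_k/4$ and $\lambda^k=c(V_k,\sigma_k)$.

\medskip
\textbf{Step 2:} \textit{Solving the subproblem}

Find $x^{k+1}$ admissible for $(\lambda^k,r_k)$. If $\|h(x^{k+1})\|\le\delta$, STOP.

\medskip
\textbf{Step 3:} \textit{Updating the model or the penalty parameter}

Let $\psi_k^+(\lambda)=\max\{\psi_k(\lambda),\,r_k-\ip{u^k}{\lambda-\lambda^k}\}$.

(a) If $\min\psi_k^+\le r_k/\gamma^2$, set $\psi_{k+1}=\psi_k^+$ and $r_{k+1}=r_k$.

(b) Otherwise, set $\psi_{k+1}=\psi_k$ and $r_{k+1}=\gamma r_k$.

Set $k:=k+1$ and go to Step 1.
\end{algorithm}

\begin{theorem}\label{thm:center}
Algorithm~\ref{alg:center} is well defined and economical. If $\bar r\le Mr_0$ with $M\ge2$, it stops after
\[
O\left(\frac{m\log M}{\kappa}+m\log\left(1+\frac1{m\eta^2}\right)\right)
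\]
subproblems, with an absolute constant.
\end{theorem}
\begin{proof}
By induction, $\min\psi_k\le r_k/\gamma^2$. Hence $V_k$ is nonempty, compact and convex. If $(\lambda,r)\in D$, then \eqref{eq:cut} gives $\psi_k^+(\lambda)\le\max\{r,\eta\|\lambda\|/2\}$. Thus $\gamma^3\min\psi_k^+\le\bar r$. In case (b) of Step 3 we obtain $r_{k+1}=\gamma r_k<\gamma^3\min\psi_k^+\le\bar r$. So the algorithm is economical, and case (b) occurs at most $J=\log M/\log\gamma=O(\kappa^{-1}\log M)$ times.

Put $W_k=W(V_k,\sigma_k)$. In case (a), $V_{k+1}\subset V_k$ and $\ip{u^k}{z-\lambda^k}\ge r_k-r_k/\gamma=4\sigma_k$ for $z\in V_{k+1}$. Lemma~\ref{lem:wills}(c) gives $W_{k+1}\le0.9\,W_k$.

In case (b), let $a$ minimize $\psi_k$. If $z\in V_{k+1}$, then $\psi_k(z)\le r_k$. Since $1\le\gamma\le2$,
\[
\psi_k\left(a+\frac{z-a}{3}\right)\le\frac{2r_k}{3\gamma^2}+\frac{r_k}{3}\le\frac{r_k}{\gamma}.
\]
Hence $V_{k+1}\subset a+3(V_k-a)$, and Lemma~\ref{lem:wills}(b) gives $W_{k+1}\le3^mW_k$.

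Because $W_k\ge1$, case (a) occurs at most $10(\log W_0+mJ\log3)$ times. The set $V_0$ is a ball of radius $R=2r_0/(\gamma\eta)$, and $\gamma-1\ge\kappa/4$ gives $R/\sigma_0\le32/(\kappa\eta)$. By Lemma~\ref{lem:wills}(a),
\[
\log W_0\le\frac m2+m\log\frac{32}{\kappa}+\frac m2\log\left(1+\frac1{m\eta^2}\right).
\]
The first two terms are $O(m\kappa^{-1}\log M)$, and the result follows.
\qed
\end{proof}

In Example~\ref{ex:shift} with $\|a\|\ge8r_0$, take $\kappa=1/16$ and $\eta=r_0/(2\|a\|)$. Then Algorithm~\ref{alg:center} keeps $r_k\le2r_0$ and solves $O(m\log(\|a\|/r_0))$ subproblems.

\subsection{Smoothing the subproblems}
Let $X=\R^n$, and consider (\textit{S3}) with $\varepsilon,\delta>0$. Writing $\mu=\lambda'+r'u(x)$ in Theorem~\ref{thm:dual}, we see that $\rho(\lambda)$ is the supremum of $0$ and of the numbers
\begin{equation}\label{eq:rhostat}
\ip{\mu-\lambda}{u(x)},\qquad x\in\Omega,\quad\|h(x)\|>\delta,\quad\|\nabla_xL(x,\mu)\|\le\varepsilon .
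\end{equation}
For $s>0$, put $\vartheta=\sqrt{1+s^2/\delta^2}$ and
\[
\Phi_k(x)=L(x,\lambda^k)+\vartheta r_k\sqrt{\|h(x)\|^2+s^2}.
\]
This is the barrier smoothing of \cite{RFT} with penalty parameter $\vartheta r_k$, after minimization in the auxiliary variable. The next result shows that both algorithms can work with stationary points of $\Phi_k$.

\begin{corollary}\label{cor:smooth}
In either algorithm, let $x^{k+1}\in\Omega$ be any point with $\|\nabla\Phi_k(x^{k+1})\|\le\varepsilon$. Then Theorems~\ref{thm:shrink} and~\ref{thm:center} remain valid. The final point satisfies $\|h(x^{k+1})\|\le\delta$ and $\|\nabla_xL(x^{k+1},\mu)\|\le\varepsilon$ for some $\mu$.
\end{corollary}
\begin{proof}
Let $x=x^{k+1}$, $t=\sqrt{\|h(x)\|^2+s^2}$ and $\mu=\lambda^k+\vartheta r_kh(x)/t$. Then $\nabla\Phi_k(x)=\nabla_xL(x,\mu)$. If $\|h(x)\|>\delta$, the point $x$ is admissible for $(\lambda^k,r')$ with $r'=\vartheta r_k\|h(x)\|/t\ge r_k$. Hence \eqref{eq:cut} holds.
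\qed
\end{proof}

\begin{remark}
Suppose that $\|\nabla h(x)v\|\ge\nu\|v\|$ for all $x\in\Omega$ and $v\in\R^m$, where $\nu>0$. Suppose also that the least--squares multipliers $\hat\mu(x)=-\nabla h(x)^\dagger\nabla f(x)$, $x\in\Omega$, lie in a ball with center $\mu^*$ and radius $\omega$. In \eqref{eq:rhostat} we have $\|\mu-\hat\mu(x)\|\le\varepsilon/\nu$. Therefore
\[
r_k\le(1+\kappa)\max\{r_0,\ \omega+\varepsilon/\nu\}+\eta\|\mu^*\| .
\]
So the penalty parameter is governed by the spread of the multipliers, and their size enters only with the weight $\eta$. The number of smooth subproblems stays bounded as $\varepsilon,\delta\to0$. This requires no safeguards, no second--order condition, and no convergence of the iterates.
\end{remark}

\section{Optimality of the number of subproblems}\label{sec:lower}
A \emph{randomized economical method} is a random choice, independent of the problem, of a deterministic economical method. Take $\varepsilon=\delta=0$ and $\Omega=X$. Let $\mathcal N$ be the infimum, over these methods, of the worst expected number of subproblems on problems with $m$ constraints and $\bar r\le Mr_0$.

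\begin{theorem}\label{thm:main}
For each of (\textit{S1})--(\textit{S3}), and for all $m\ge1$, $\kappa,\eta\in(0,1/16]$ and $M\ge2$, the number $\mathcal N$ has the order \eqref{eq:rate}. This order is attained by Algorithm~\ref{alg:shrink} if $m\ge\eta^{-2}$, and by Algorithm~\ref{alg:center} otherwise.
\end{theorem}

The proof uses problems that reveal hidden signs a few at a time. An economical method cannot bypass the signs with a large penalty parameter, because the problem might end at the last sign that it has seen.

\subsection{A family of problems}
Let $\xi\in\{-1,1\}^N$. For $i=1,\dots,N$, take an index $\ell_i\le m$ and numbers $a_i\in\R$ and $\Delta_i>0$, all independent of $\xi$. Let $c_i=\hat c_i+\xi_i\Delta_i$, where $\hat c_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Let $C$ be the maximum of $|c_i|$ over all $i$ and $\xi$. Define
\[
g_0(\lambda)=\|\lambda\|_\infty-C,\qquad g_i(\lambda)=a_i+|\lambda_{\ell_i}-c_i|,
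\]
and the constants
\[
\Gamma=2C+\max_i|a_i|,\qquad\Delta=\tfrac12\min_i\Delta_i,\qquad w=\frac{\Delta}{2(\Delta+\Gamma)} .
\]

We define linear functions $f$ and $h$ on $\R^{2m+2N}$ by their values at the coordinate vectors, which we split into groups.
\begin{itemize}
\item Group $0$ has $2m$ vectors, at which $(f,h)=(C,\pm e_\ell)$, $\ell=1,\dots,m$.
\item Group $i\ge1$ has two vectors, at which $(f,h)=w^i(-a_i\mp c_i,\ \pm e_{\ell_i})$.
\end{itemize}
In problem $P_j(\xi)$, $0\le j\le N$, the set $X$ is the union of the segments from $0$ to the vectors of groups $0,\dots,j$. Its only feasible point is $0$, so $f^*=0$. The function $\bar L_1$ is linear on each segment, and its least value at the vectors of group $i$ is $w^i(r-g_i(\lambda))$. In the exact case, therefore,
\begin{equation}\label{eq:rhoP}
\rho(\lambda)=\max\{0,g_0(\lambda),\dots,g_j(\lambda)\}.
\end{equation}

The same formula holds for (\textit{S2}) and (\textit{S3}). Indeed, at an infeasible admissible point $x$ for $(\lambda',r')$, the direction $-x$ is tangent to $X$, and so $\bar L_1(x;\lambda',r')\le0$. If $q(\lambda,r)=0$, then $\bar L_1(x;\lambda,r)\ge0$, whence $r'\le r+\|\lambda-\lambda'\|$. Thus such pairs $(\lambda,r)$ remain safe. No other pair is safe, since global minimizers are admissible.

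Our solver returns the first global minimizer among $0$ and the coordinate vectors in $X$, listed by groups. The next lemma bounds the progress of any method against it.

\begin{lemma}\label{lem:chain}
Suppose that
\begin{equation}\label{eq:cond}
\bar r(P_i(\xi))\le a_i+\Delta_i/2\qquad\text{for all $\xi$ and }i=1,\dots,N .
\end{equation}
Then every randomized economical method solves at least $N/2$ subproblems in expectation on some problem $P_N(\xi)$.
\end{lemma}
\begin{proof}
Say that $i$ \emph{blocks} $\lambda$ if $|\lambda_{\ell_i}-c_i|\ge\Delta_i$. Suppose that $i$ blocks $\lambda$ and $r\le a_i+\Delta_i/2$. Then $v=\max\{g_0(\lambda),g_i(\lambda)\}-r\ge\Delta$. For $j>i$ we have $g_j\le g_0+\Gamma$, and so
\[
w^j(g_j(\lambda)-r)\le w^{i+1}(v+\Gamma)<w^iv\le\max\bigl\{g_0(\lambda)-r,\ w^i(g_i(\lambda)-r)\bigr\}.
\]
Hence the answer to $(\lambda,r)$ is infeasible and belongs to one of the groups $0,\dots,i$.

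By averaging, it suffices to run a deterministic economical method on $P_N(\xi)$ with $\xi$ uniformly distributed. Set $i_0=0$. While $i_k\le N$, let $i_{k+1}$ be the first index $i>i_k$ that blocks $\lambda^k$, or $N+1$ if there is none. We claim that, while $i_k\le N$, the first $k$ answers are infeasible and belong to the groups $0,\dots,i_k$.

Assume this for some $k$. These answers are then also the answers on $P_{i_k}(\xi)$, so the method chooses the same pair $(\lambda^k,r_k)$ on that problem. Since the method is economical, \eqref{eq:rhoP} and \eqref{eq:cond} give
\[
r_k\le\bar r(P_{i_k}(\xi))\le\bar r(P_i(\xi))\le a_i+\Delta_i/2\qquad\text{for all }i>i_k .
\]
The first paragraph now proves the claim for $k+1$.

The same induction shows that, for $j\le N$, the event $\{i_k=j\}$ and the value of $\lambda^k$ on this event depend only on $\xi_1,\dots,\xi_j$. For $i>j$, the two possible values of $c_i$ given $\xi_1,\dots,\xi_{i-1}$ are $2\Delta_i$ apart. So $i$ blocks $\lambda^k$ with conditional probability at least $1/2$. It follows that $\mathbb E[i_{k+1}-i_k\mid i_k\le N]\le2$.

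Let $T$ be the first $k$ with $i_k=N+1$. Summing the increments gives $N+1\le2\,\mathbb E T$. By the claim, the method solves at least $T$ subproblems.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound follows from Theorems~\ref{thm:shrink} and~\ref{thm:center}. For the lower bound we apply Lemma~\ref{lem:chain} twice.

\medskip
\noindent\textit{First term.} Let
\[
m'=\min\left\{m,\left\lfloor\frac1{16\eta^2}\right\rfloor\right\},\qquad J=1+\left\lfloor\frac{\log M}{32\kappa}\right\rfloor,\qquad A_j=\frac{r_0}{(1-8\kappa)^{j}} .
\]
Split the indices $i$ into rounds $j=0,\dots,J-1$. In each round $\ell_i$ runs through $1,\dots,m'$. In round $j$ take $a_i=A_j$, $\Delta_i=4\kappa A_j$ and $\hat c_i=0$.

Let $i$ belong to round $j$. Let the first $m'$ coordinates of $\lambda$ be the centers $c_{i'}$ of that round, and let the others be zero. Then $g_0(\lambda)\le0$, and $g_{i'}(\lambda)=A_j$ for $i'$ in round $j$. For $i'$ in an earlier round,
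\[
g_{i'}(\lambda)\le A_{j-1}+8\kappa A_j=A_j .
\]
Hence $(\lambda,A_j)$ is safe for $P_i(\xi)$. Since $\eta\sqrt{m'}\le1/4$,
\[
\bar r(P_i(\xi))\le(1+\kappa)A_j+4\kappa A_j\eta\sqrt{m'}\le(1+2\kappa)A_j=a_i+\Delta_i/2 .
\]
This is \eqref{eq:cond}. Moreover, $1+2\kappa\le\sqrt M$ and $A_{J-1}\le r_0e^{16\kappa(J-1)}\le r_0\sqrt M$, so $\bar r(P_N(\xi))\le Mr_0$. We conclude that
\[
\mathcal N\ge\frac{m'J}{2}\ge\frac1{2048}\min\{m,\eta^{-2}\}\frac{\log M}{\kappa}.
\]

\medskip
\noindent\textit{Second term.} If $m\eta^2>4^{-8}$, the second term of \eqref{eq:rate} is $O(\min\{m,\eta^{-2}\})$, and the first bound covers it. Otherwise, let
\[
B=\left\lfloor\log_4\frac1{\eta\sqrt m}\right\rfloor-1\ \ge\ \frac12\log_4\frac1{\eta\sqrt m}.
\]
Use rounds $j=1,\dots,B$, in each of which $\ell_i$ runs through $1,\dots,m$. In round $j$ take $\Delta_i=6\cdot4^{B-j}r_0$ and $a_i=r_0-\Delta_i/3$. Let $\hat c_i$ be the center of the same coordinate in the previous round, or $0$ if $j=1$.

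Let $\lambda$ be the vector of centers of the last round. Summing geometric series gives $|\lambda_{\ell_i}-c_i|\le\Delta_i/3$ and $\|\lambda\|\le2\cdot4^B\sqrt m\,r_0\le r_0/(2\eta)$. Hence $(\lambda,r_0)$ is safe for every $P_i(\xi)$, and
\[
\bar r(P_i(\xi))\le2r_0\le r_0+\Delta_i/6=a_i+\Delta_i/2 .
\]
Since $M\ge2$, Lemma~\ref{lem:chain} gives $\mathcal N\ge mB/2$. This has the order of the second term.
\qed

\begin{remark}
In the exact case the lower bound also holds with $X=\R$ and $C^\infty$ data. Let $\chi:\R\to[0,1]$ be smooth, supported in $(-1/2,1/2)$, and equal to $1$ only at $0$. If $(f_p,h_p)$, $p\geq1$, are the values assigned above, use $(f,h)(x)=\sum_p\chi(x-p)(f_p,h_p)$. The set of values of $(f,h)$ is unchanged.
\end{remark}

\section{Other norms}\label{sec:norms}
Let $h$ now take values in a real Banach space $Y$. Multipliers belong to $Y^*$ and are measured in the dual norm. We consider the exact case, with $X$ compact and $f,h$ continuous, and we define $D=\{(\lambda,r):r\ge0,\ q(\lambda,r)=f^*\}$. Inequality \eqref{eq:cut} still holds, because
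\[
\bar L_1(x^{k+1};\lambda^k,r_k)\le f^*\le\bar L_1(x^{k+1};\lambda,r)\qquad\text{for }(\lambda,r)\in D .
\]

We begin with finite dimensions, where the $\ell_1$ norm is the worst one.

\begin{proposition}
Let $\kappa,\eta\in(0,1/16]$ and $M\ge2$. For every norm on $\R^m$,
\[
\mathcal N=O\bigl(m\kappa^{-1}\log M+m\log(1/\eta)\bigr).
\]
This order is attained for the $\ell_1$ norm.
\end{proposition}
\begin{proof}
In Algorithm~\ref{alg:center}, let $\lambda^k$ be the centroid of $V_k$. Since $\psi_k$ is $1$--Lipschitz, $V_k$ contains a ball of radius $r_k/\gamma-r_k/\gamma^2$. Let $W_k\ge1$ be the ratio of the volume of $V_k$ to that of this ball. Then $W_0\le(16/(\kappa\eta))^m$. The ratio is multiplied by at most $1-1/e$ in case (a) of Step 3, by Gr\"unbaum's inequality, and by at most $3^m$ in case (b). We conclude as in Theorem~\ref{thm:center}.

In Section~\ref{sec:lower}, the values of $h$ on $X$ are multiples of coordinate vectors. So passing to the $\ell_1$ norm only replaces $\|\lambda\|$ with $\|\lambda\|_\infty$. We may then take $m'=m$ and $B=\lfloor\log_4(1/\eta)\rfloor-1\ge1$.
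\qed
\end{proof}

In the rest of this section methods are deterministic, and $\kappa,\eta$ are arbitrary positive numbers. We use three classical facts.
\begin{enumerate}[label=(\textit{F\arabic*}),leftmargin=*]
\item $Y$ is Asplund if and only if every nonempty bounded subset of $Y^*$ has nonempty relatively weak$^*$ open subsets of arbitrarily small diameter \cite{NP}.
\item If $Y$ is superreflexive, then $Y^*$ has an equivalent uniformly convex norm \cite{Enflo,James}.
\item If $Y$ is not superreflexive, then for every $N$ there are $z_1,\dots,z_N$ and $z_1^*,\dots,z_N^*$ in the unit balls of $Y$ and $Y^*$ such that $\ip{z_j^*}{z_i}$ equals $1/2$ for $j\le i$ and $0$ for $j>i$ \cite{James}.
\end{enumerate}

The next lemma turns a game on multipliers into an optimization problem.

\begin{lemma}\label{lem:game}
Let $c>(1+\kappa)r_0+\eta R$ with $R>0$, and let $T\in\mathbb N\cup\{\infty\}$. Suppose that at most $T$ arbitrary multipliers $\mu^j$, presented one at a time, can always be answered by unit vectors $v^j\in Y$ so that some $\lambda$ with $\|\lambda\|\le R$ satisfies
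\[
\ip{\lambda-\mu^j}{v^j}\ge c\qquad\text{for all }j .
\]
Then every economical method fails to stop within $T$ subproblems on some problem with $\bar r<c$.
\end{lemma}
\begin{proof}
We build $X\subset\{0,1,\frac12,\frac13,\dots\}$ during the first $T$ iterations, starting from $f(0)=0$ and $h(0)=0$. If $r_k\ge c$, we end the construction. Otherwise, if some existing point has $\bar L_1(\cdot;\lambda^k,r_k)<0$, we return the best existing point. If none has, we present $\lambda^k$, receive $v$, and return a new point at which
\[
(f,h)=w\bigl(-\ip{\lambda^k}{v}-c,\ v\bigr).
\]
Its value is $w(r_k-c)<0$. We choose $w>0$ so small that $|f|+\|h\|\le2^{-k}$ at this point and that all earlier answers, whose values were negative, remain minimizers.

For the resulting problem, the multiplier in the hypothesis satisfies $L(\cdot,\lambda)\ge0=f^*$ on $X$. Hence $(\lambda,r_0)\in D$ and $\bar r<c$. Since the method is economical, the case $r_k\ge c$ never occurred. So all $T$ answers were infeasible.
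\qed
\end{proof}

We can now say exactly when the multiplier can be exploited.

\begin{theorem}\label{thm:banach}
Let $Y$ be a real Banach space.
\begin{enumerate}[label=(\alph*)]
\item Economical methods that stop whenever $D\ne\emptyset$ exist for all $\kappa,\eta>0$ if and only if $Y$ is Asplund.
\item They can be chosen so that, for every $M$, the number of subproblems is bounded over all problems with $\bar r\le Mr_0$, if and only if $Y$ is superreflexive.
\item If $Y$ is $\ell_1$, $L^1[0,1]$ or $C[0,1]$, no method as in (a) exists for any $\kappa>0$ and $\eta<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For sufficiency in (a) and (b) we work in stages, starting with $r=r_0$. Let $\gamma=\sqrt{1+\kappa}$. A stage with penalty parameter $r$ uses $b=r-r/\gamma$ and the sets
\[
V_0=\{\lambda:\eta\|\lambda\|\le\gamma r\},\qquad V_{i+1}=\{\lambda\in V_i:\ip{\lambda-\lambda^i}{u^i}\ge b\},
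\]
where $\lambda^i\in V_i$ is chosen below. By \eqref{eq:cut}, $V_i$ contains every $\lambda\in V_0$ with $(\lambda,r/\gamma)\in D$. If $V_i$ becomes empty, then $\bar r\ge\gamma r$, and we start a stage with parameter $\gamma r$. This method is economical and has at most $1+\log_\gamma(\bar r/r_0)$ stages. It remains to control their lengths.

(a) Let $Y$ be Asplund. Set $K_0=V_0$. For an ordinal $\zeta$, obtain $K_{\zeta+1}$ from $K_\zeta$ by removing all relatively weak$^*$ open subsets of diameter less than $b$. Take intersections at limit ordinals. These sets are weak$^*$ compact, and they are eventually empty by (\textit{F1}). By compactness there is a largest $\zeta_i$ with $V_i\cap K_{\zeta_i}\ne\emptyset$. Choose $\lambda^i$ in this intersection.

Suppose that the stage is infinite. The ordinals $\zeta_i$ do not increase, so they eventually equal some $\zeta$. A weak$^*$ cluster point $\lambda$ of $\{\lambda^i\}$ belongs to $K_\zeta$ and to every $V_i$. Thus $\|\lambda-\lambda^i\|\ge b$ for all $i$, and every relative weak$^*$ neighborhood of $\lambda$ in $K_\zeta$ has diameter at least $b$. Hence $\lambda\in K_{\zeta+1}$, contradicting the maximality of $\zeta_i$.

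Now let $Y$ not be Asplund. By (\textit{F1}), there are $\theta>0$ and a nonempty subset $A$ of the unit ball of $Y^*$ whose nonempty relatively weak$^*$ open subsets all have diameter greater than $2\theta$. Take $\eta<\theta$, and take $R$ so large that $c=\theta R>(1+\kappa)r_0+\eta R$.

We maintain a nonempty relatively weak$^*$ open subset $A_j$ of $RA$. Given $\mu^j$, some point of $A_j$ is farther than $c$ from it. So there is a unit vector $v^j$ for which
\[
A_{j+1}=\{\lambda\in A_j:\ip{\lambda-\mu^j}{v^j}>c\}
\]
is nonempty. By weak$^*$ compactness of the ball, the hypothesis of Lemma~\ref{lem:game} holds with $T=\infty$.

(b) Let $Y$ be superreflexive, and let $|\cdot|$ be the norm in (\textit{F2}), scaled so that $\|\cdot\|\le|\cdot|\le C\|\cdot\|$. Let $\lambda^i$ minimize $|\cdot|$ on $V_i$. Then
\[
|\lambda^i|\le|\lambda^{i+1}|\le C\gamma r/\eta,\qquad|\lambda^{i+1}-\lambda^i|\ge b .
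\]
The midpoint of $\lambda^i$ and $\lambda^{i+1}$ lies in $V_i$. Uniform convexity therefore gives $|\lambda^i|\le(1-\theta)|\lambda^{i+1}|$, where $\theta>0$ depends only on $Y$, $\kappa$ and $\eta$. Since $|\lambda^1|\ge b/2$, the length of a stage is bounded in terms of the same data.

If $Y$ is not superreflexive, take $\eta=1/8$, $R>8(1+\kappa)r_0$ and $c=R/4$. For a finite $T$, apply (\textit{F3}) with $N=2^T$, and keep an interval of indices $j$ of candidates $Rz_j^*$. Let $i$ be the last index of its first half. Given $\mu$, answer $z_i/\|z_i\|$ and keep the first half if $\ip{\mu}{z_i}\le c$. Otherwise, answer $-z_i/\|z_i\|$ and keep the second half. A surviving candidate satisfies the hypothesis of Lemma~\ref{lem:game}. Since $c$ does not depend on $T$, there is no bound for $M=c/r_0$.

(c) In each of these dual spaces, every nonempty relatively weak$^*$ open subset of the unit ball has diameter $2$. In $\ell_\infty$, reset a remote coordinate to $\pm1$. In $L^\infty$, do the same on a set of small measure. In the dual of $C[0,1]$, finitely supported measures of norm one are weak$^*$ dense in the ball, and their atoms can be moved slightly. So the argument in (a) applies with every $\theta<1$.
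\qed
\end{proof}

The pure penalty method $\lambda^k=0$, $r_{k+1}=(1+\kappa)r_k$ is economical with $\eta=1+\kappa$. Item (c) thus says that, in those three spaces, no multiplier rule improves substantially on it in the worst case.

\section{Conclusions}\label{sec:conclusions}
The sharp augmented Lagrangian has a convex dual problem for global minimizers, for local minimizers, and for inexact stationary points. Every unsuccessful subproblem provides a linear inequality for it. By giving up monotone dual ascent, a method can keep its penalty parameters near the optimal value of this problem and still terminate finitely. The number of subproblems that this requires is \eqref{eq:rate}. In infinite dimensions, the geometry of the constraint space decides whether it can be done at all.

The results have three limitations.
\begin{itemize}
\item We count subproblems and not the work inside them. The lower bounds concern methods that see the problem only through these subproblems.
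\item For local minimizers and stationary points, $r^*$ is a threshold for safe pairs. A particular run may stop below it.
\item Algorithm~\ref{alg:shrink} needs $O(m)$ operations per update, but Algorithm~\ref{alg:center} needs the mean of a log--concave density. We have not optimized the constants or run numerical experiments.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BFHMP} Birgin, E.G., Ferreira, O.P., Haeser, G., Melo, J.G., Prudente, L.F.: Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds. arXiv:2612.00257 (2026)
\bibitem{BGIK} Burachik, R.S., Gasimov, R.N., Ismayilova, N.A., Kaya, C.Y.: On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian. J. Global Optim. 34, 55--78 (2006)
\bibitem{BIM10} Burachik, R.S., Iusem, A.N., Melo, J.G.: A primal dual modified subgradient algorithm with sharp Lagrangian. J. Global Optim. 46, 347--361 (2010)
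\bibitem{BIM13} Burachik, R.S., Iusem, A.N., Melo, J.G.: An inexact modified subgradient algorithm for primal--dual problems via augmented Lagrangians. J. Optim. Theory Appl. 157, 108--131 (2013)
\bibitem{COS} Cordova, M., de Oliveira, W., Sagastiz\'abal, C.: Revisiting augmented Lagrangian duals. Math. Program. 196, 235--277 (2022)
\bibitem{DM} Deville, R., Matheron, \'E.: Infinite games, Banach space geometry and the eikonal equation. Proc. London Math. Soc. 95, 49--68 (2007)
\bibitem{Enflo} Enflo, P.: Banach spaces which can be given an equivalent uniformly convex norm. Israel J. Math. 13, 281--288 (1972)
\bibitem{FAS} Feizollahi, M.J., Ahmed, S., Sun, A.: Exact augmented Lagrangian duality for mixed integer linear programming. Math. Program. 161, 365--387 (2017)
\bibitem{Gasimov} Gasimov, R.N.: Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming. J. Global Optim. 24, 187--203 (2002)
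\bibitem{GLRR} Gruntkowska, K., Li, H., Rane, A., Richt\'arik, P.: The ball--proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002 (2025)
\bibitem{GAD} Gu, X., Ahmed, S., Dey, S.S.: Exact augmented Lagrangian duality for mixed integer quadratic programming. SIAM J. Optim. 30, 781--797 (2020)
\bibitem{Hadwiger} Hadwiger, H.: Das Wills'sche Funktional. Monatsh. Math. 79, 213--221 (1975)
\bibitem{James} James, R.C.: Some self--dual properties of normed linear spaces. In: Symposium on Infinite Dimensional Topology, Ann. of Math. Studies 69, 159--175 (1972)
\bibitem{KK} Kanzow, C., Kr\"uger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak--\L ojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
\bibitem{LNN} Lemar\'echal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. 69, 111--147 (1995)
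\bibitem{LPS} Liu, A., Paes Leme, R., Schneider, J.: Optimal contextual pricing and extensions. In: Proc. ACM--SIAM Symposium on Discrete Algorithms (2021)
\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307--358 (2007)
\bibitem{NP} Namioka, I., Phelps, R.R.: Banach spaces which are Asplund spaces. Duke Math. J. 42, 735--750 (1975)
\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{Novikoff} Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata 12, 615--622 (1962)
\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
\bibitem{RFT} Romero, J.L., Fern\'andez, D., Torres, G.A.: Enhancing sharp augmented Lagrangian methods with smoothing techniques for nonlinear programming. arXiv:2410.03050 (2024)
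\bibitem{SST} Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. In: Advances in Neural Information Processing Systems 24 (2011)
\bibitem{ISA} Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation. Preprint, arXiv:2612.34844 (2026)
\bibitem{Szlenk} Szlenk, W.: The non--existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces. Studia Math. 30, 53--61 (1968)
\end{thebibliography}

\end{document}
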